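# Level shifts and multifractality in the Lévy-Rosenzweig-Porter ensemble with energy-dependent hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli and Tarzia derived the Thouless energy of the Lévy-Rosenzweig-Porter ensemble from an extreme value argument, and suggested extending it to hopping that depends on the energy separation. We determine how far it extends. We take box-distributed site energies $\epsilon_i$, tail index $1<\mu<2$, and the disorder-dominated scaling $\gamma>1$. The hoppings are heavy-tailed Gaussian scale mixtures, such as stable or Student variables, multiplied by $|\epsilon_i-\epsilon_j|^{-a}$ with $0\le a<1/\mu$. We prove a formula for all the fractal dimensions $D_q$, $1\le q\le\infty$, of typical eigenvectors. The direct extension of the argument gives the correct $D_1$ and localization threshold if and only if $a=0$ or $a\ge1/\mu-1/2$. For the remaining $a$ there is a range of $\gamma$ where it predicts extended states while typical eigenvectors occupy one site. For every $a>0$ the extended phase is multifractal. The theorem also covers a class of profiles that are not power laws.

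## I. Introduction

Non-ergodic extended (NEE) eigenstates occupy a diverging number of sites that is still a vanishing fraction of the total. They arise in the study of many-body localization, and random matrices are the main setting in which they can be computed. The basic example is the Rosenzweig-Porter (RP) model [2], whose NEE phase is rigorously established for light-tailed entries [3–5]. Its eigenstates are fractal but not multifractal: $D_q$ does not depend on $q\ge1$.

In the Lévy-RP (L-RP) ensemble [6] the hoppings have power-law tails. Biroli and Tarzia [1] computed its Thouless energy by equating the width of a mini-band to the largest hopping inside it. They predicted a multifractal NEE phase. They also proposed adapting the argument to hoppings that depend on the energy separation, as many-body matrix elements do [7]. Kutlin and Khaymovich [8] later argued that multifractality is absent from RP models with regular site energies and i.i.d. hoppings. Lunkin and Tikhonov [9] computed the law of the self-energy, including its real part. These analyses are non-rigorous and concern energy-independent hopping.

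Here we solve the energy-dependent problem for the class of ensembles defined in Sec. II. There are two main findings.

1. For a weak energy dependence the extreme value argument is wrong by a power of $N$. Heavy tails shift each level by much more than its width, so a mini-band is not made of consecutive bare levels. For a flat profile this does not affect the fractal dimension.
2. An arbitrarily weak power-law decay of the hopping makes typical NEE eigenvectors multifractal. Rare levels with large shifts couple weakly to their new neighbours and form narrow resonances.

Other routes to multifractality include critical power-law banded matrices [10], power-law decaying eigenstates [11], and sparse weighted graphs [12]. In the last case a cavity analysis also traces the effect to small level widths, with $D_1=1$. Our ensembles are multifractal on an open set of parameters, with $0<D_1<1$.

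Several tools are borrowed. Fractional moments of resolvents come from Aizenman and Molchanov [13]. The moment of order $\mu/2$ and the bootstrap of lower bounds on self-energies come from work on Lévy matrices [14,15]. We count eigenvalues following Combes, Germinet and Klein [16], and Sec. VI adapts the switching method for random graphs [17]. The usual averaging over $\epsilon_i$ is unavailable, because all hoppings of site $i$ depend on it. We replace it by an anti-concentration bound for the level shift.

Section II defines the model and Sec. III states the results. Section IV bounds the local resolvent. Section V determines the support set, and Sec. VI constructs the narrow resonances and completes the proof. Section VII concludes. Technical estimates are in the appendices.

## II. The model

Fix $1<\mu<2$ and $\gamma>1$, and put
$$\theta=\mu/2,\qquad g=N^{1-\gamma},\qquad a_c=1/\mu-1/2 .$$
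Let $\epsilon_1,\dots,\epsilon_N$ be i.i.d. uniform on $[-\frac12,\frac12]$. The real symmetric matrix $H$ has entries
$$H_{ii}=\epsilon_i,\qquad H_{ij}=\sigma_{ij}\xi_{ij},\qquad \sigma_{ij}=N^{-\gamma/\mu}f\big(|\epsilon_i-\epsilon_j|+1/N\big).\tag{1}$$

For $i<j$ we take $\xi_{ij}=\sqrt{A_{ij}}\,Z_{ij}$. The $Z_{ij}$ are standard Gaussians, the $A_{ij}>0$ are i.i.d. with $\mathbb P(A>t)\asymp t^{-\theta}$ for $t\ge1$, and all these variables and the $\epsilon_i$ are independent. This includes the symmetric $\mu$-stable law and the Student law with $\mu$ degrees of freedom. It does not include the sharply cut Pareto law used as an example in [1].

The profile is $f(N^{-u})=N^{\phi(u)}$ for $u\ge0$, with $f=1$ on $[1,\infty)$. Here $\phi$ is a fixed Lipschitz function with $\phi(0)=0$, of one of two types:

- *shallow*: $0\le\phi'\le a_c$;
- *steep*: $a_c\le\phi'\le\bar a$ for some $\bar a<1/\mu$.

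The choice $\phi(u)=au$ gives $f(\omega)=\omega^{-a}$, and $a=0$ is the L-RP ensemble.

The spectrum is almost surely simple. Let $(\lambda_n,\psi_n)$ be the normalized eigenpairs. A property is *typical* if it holds with probability tending to one when $n$ is also chosen uniformly. We define $D_q$ as the limit in probability of
$$\frac{\log I_q(\psi_n)}{(1-q)\log N},\qquad I_q(\psi)=\sum_i|\psi(i)|^{2q}.$$
For $q=1$ and $q=\infty$, the quantity $(1-q)^{-1}\log I_q$ is replaced by the Shannon entropy and by $-\log\max_i\psi(i)^2$.

## III. Phase diagram and fractal dimensions

We first motivate the relevant scales heuristically. Only their definitions enter the proofs.

A window of width $E_{\rm Th}$ contains $NE_{\rm Th}$ bare levels. The largest hopping from one of them to the others is of order $N^{-\gamma/\mu}(NE_{\rm Th})^{1/\mu}f(E_{\rm Th})$. The direct extension of the argument of [1] is therefore
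$$E_{\rm Th}^{\mu-1}=g\,f(E_{\rm Th})^\mu .\tag{2}$$

However, a partner $k$ shifts level $i$ by $H_{ik}^2/(\epsilon_i-\epsilon_k)$. Counting partners at each separation $t$, the number that produce a shift larger than $s$ is about
$$p(s)=g\,s^{-\theta}\max_{s\le t\le1}t^{1-\theta}f(t)^\mu=\begin{cases}g\,s^{-\theta}&\text{(shallow)},\\ g\,s^{1-\mu}f(s)^\mu&\text{(steep)}.\end{cases}\tag{3}$$
Define the typical shift $S$ by $p(S)=1$. The members of a mini-band have bare energies a distance $S$ apart, so the profile in (2) should be evaluated at $S$. A level displaced by $s>S$ couples to them only through $f(s)$. We accordingly define $\Gamma$, $D$ and $\Gamma_s$ by
$$\Gamma^{\mu-1}=g f(S)^\mu,\qquad N\Gamma=N^{D},\qquad \Gamma_s=\Gamma\,\frac{f(s)^2}{f(S)^2}.\tag{4}$$
The exponent $D$ does not depend on $N$. One has $\Gamma\le S$, with equality for steep profiles, and
$$\Gamma_s^\theta=g f(s)^\mu\,\Gamma^{1-\theta}.\tag{5}$$
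An eigenvector should meet $N\Gamma_s\,p(s)$ levels displaced by $s$, and put weight $1/(N\Gamma_s)$ on each.

**Theorem.** *Under the assumptions of Sec. II, $D_q$ exists for all $1\le q\le\infty$.*

*(a) If $D\le0$, then $D_q=0$. If $D<0$, a typical eigenvector has weight $1-o(1)$ on one site.*

*(b) If $D>0$, then $D_1=D$ and $D_\infty=\lim_{q\to\infty}D_q$. For $1<q<\infty$,*
$$N^{-(q-1)D_q}=\max\Big\{p(s)\,(N\Gamma_s)^{1-q}\;:\;S\le s\le1,\ \ N\Gamma_s\,p(s)\ge1\Big\}.\tag{6}$$

**Power laws.** Let $f(\omega)=\omega^{-a}$ with $0\le a<1/\mu$. Then $p(s)=gs^{-\beta}$ with $\beta=\max\{\theta,\mu(1+a)-1\}$. The theorem gives the following values of $D$ and of the localization threshold $\gamma_{\rm AL}$.

| Range | $D$ | $\gamma_{\rm AL}$ |
|---|---|---|
| $0\le a\le a_c$ | $1-\dfrac{(\gamma-1)(1-2a)}{\mu-1}$ | $1+\dfrac{\mu-1}{1-2a}$ |
| $a_c\le a<1/\mu$ | $1-\dfrac{\gamma-1}{\mu(1+a)-1}$ | $\mu(1+a)$ |

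For $1<\gamma<\gamma_{\rm AL}$,
$$D_q=D-\rho\Big(2a-\frac{\beta}{q-1}\Big)_+,\qquad \rho=\min\Big\{\frac{\gamma-1}{\beta},\frac{D}{2a+\beta}\Big\}.\tag{7}$$
Thus $D_\infty<D_1$ for every $a>0$. At $a=0$ we recover the $D_1$ of [1]. In that case $D_\infty=D_1$, as argued in [8], rather than the value $2-2\gamma/\mu$ proposed in [1].

Equation (2) predicts the second row of the table for all $a$. For $0<a<a_c$ it overestimates $D$ by
$$\frac{2\mu\,a\,(a_c-a)(\gamma-1)}{(\mu-1)\,(\mu(1+a)-1)}>0 .$$
For example, take $\mu=6/5$ and $a=1/6$. The transition is at $\gamma=1.3$, while (2) puts it at $1.4$. Between these values a typical site has polynomially many resonances $|H_{ij}|>|\epsilon_i-\epsilon_j|$, and yet typical eigenvectors sit on one site. At $\gamma=1.1$ we get $D_1=2/3$ and $D_\infty=11/18$, while (2) gives $D_1=3/4$.

**A curved spectrum.** Take $\phi(u)=a\min(u,1)^2/2$ with $0<a\le a_c$, and put $u_0=(\gamma-1)/\theta$. For $\gamma$ close enough to $1$, the last constraint in (6) is inactive, and
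$$D=1-\frac{\gamma-1-\theta au_0^2}{\mu-1},\qquad D_q=D-a\Big(u_0-\frac{\theta}{2a(q-1)}\Big)_+^2 .$$
So $(q-1)D_q$ is strictly concave for $q>1+\theta/(2au_0)$.

## IV. Cavity equations and bounds on the local resolvent

Put $\ell=\lceil\log^2N\rceil$ and $\chi=(1-\theta)/\theta<1$. With probability tending to one:

- every interval $J\subset[-\frac12,\frac12]$ with $|J|\ge\ell/N$ contains $\asymp N|J|$ site energies;
- $\sum_{i\ne j}|\epsilon_i-\epsilon_j|^{-1}\le\ell N^2$.

The first statement is Chernoff's bound. The second is Markov's inequality, after excluding gaps below $N^{-3}$. We fix such site energies from now on.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. We write $X\prec Y$ if $X\le N^\kappa Y$ w.o.p. for every $\kappa>0$, uniformly in sites and spectral parameters. The exceptional events are harmless in expectations, since everything we average is polynomially bounded. Comparing sums with integrals gives $\sum_j\sigma_{ij}^\mu\prec g$. All statements in Secs. IV and V also hold, with the same proofs, after deleting a bounded number of sites.

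Let $G=(H-z)^{-1}$ and $|G|=|H-z|^{-1}$, where $z=E+i\eta$, $|E|\le3$ and $N^{-2}\le\eta\le1$. A superscript $(i)$ means that site $i$ is deleted. Let $h_i$ be the off-diagonal part of column $i$, and $\nu_i=\sum_n\psi_n(i)^2\delta_{\lambda_n}$. The exact cavity identities are
$$G_{ii}=\frac1{\epsilon_i-z-\Sigma_i},\qquad\Sigma_i=\langle h_i,G^{(i)}h_i\rangle,$$
$$\langle h_i,Gh_i\rangle=\int\frac{(\lambda-\epsilon_i)^2}{\lambda-z}\,d\nu_i=(\epsilon_i-z)^2G_{ii}-(\epsilon_i-z)=(\epsilon_i-z)\Sigma_iG_{ii}.\tag{8}$$

Set $x_i=|\epsilon_i-E|+\eta$ and
$$Y_i=\sum_j\sigma_{ij}^2A_{ij}\operatorname{Im}G^{(i)}_{jj},\qquad \bar Y_i=\sum_j\sigma_{ij}^2A_{ij}|G^{(i)}|_{jj},$$
$$b_i=\sum_j\sigma_{ij}^\mu\big(\operatorname{Im}G^{(i)}_{jj}\big)^\theta,\qquad m_i=\min\Big\{1,\max_j\sigma_{ij}^2A_{ij}|\operatorname{Re}G^{(i)}_{jj}|\Big\}.$$
The Hanson-Wright inequality (App. A) gives
$$\operatorname{Im}\Sigma_i\prec Y_i,\qquad|\Sigma_i|\le\langle h_i,|G^{(i)}|h_i\rangle\prec\bar Y_i.\tag{9}$$

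Let $\mathbb P_Z$ and $\mathbb E_Z$ average only the Gaussians of row $i$. If $|G_{ii}|\ge t$, then $\eta\le1/t$ and $\operatorname{Re}\Sigma_i$ is within $2/t$ of $x_i$ or $-x_i$. So Lemma A2 yields
$$\mathbb P_Z(|G_{ii}|\ge t)\prec\frac1{t\sqrt{x_i(x_i+m_i)}},\qquad\mathbb E_Z|G_{ii}|\prec\frac1{x_i}.\tag{10}$$

**Proposition 1.**

*(a) An interval $I\subset[-3,3]$ with $|I|\ge1/N$ contains $\prec N|I|$ eigenvalues.*

*(b) For an interval $B\subset[-1,1]$, the expected number of eigenvalues in $B$ having another eigenvalue within $\eta$ is*
$$\prec e_B(\eta):=\eta\sum_{j\ne k}\int_{\operatorname{dist}(E,B)\le\eta}\frac{dE}{x_jx_k}.$$
*For disjoint intervals of length at least $\eta$, we have $\sum_Be_B(\eta)\prec\eta N^2$.*

*(c) W.o.p. only $o(N)$ eigenvalues lie outside $[-\frac12,\frac12]$.*

*(d) For a shallow profile, $S\prec m_i$ whenever $|E|\le2$ and $\eta\ge1/N$.*

*Proof.* Let $n_I$ count the eigenvalues in $I=[E-\eta,E+\eta]$. We have $n_I\le2\eta\sum_i|G_{ii}|$, and $n_I-1\le n_I^{(i)}$ by interlacing. The falling factorials therefore satisfy
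$$(n_I)_k\le2\eta\sum_i|G_{ii}|\,(n_I^{(i)})_{k-1}.$$
Average row $i$ using (10), and iterate:
$$\mathbb E(n_I)_k\prec\eta^k\sum_{i_1,\dots,i_k\text{ distinct}}(x_{i_1}\cdots x_{i_k})^{-1}.$$
For $\eta\ge1/N$ this is $\prec(N\eta)^k$ for every $k$, which proves (a). Taking $k=2$ and integrating against $dE/\eta$ proves (b), because $\int_{-3}^3dE/(x_jx_k)\prec|\epsilon_j-\epsilon_k|^{-1}$.

Let $T$ be the off-diagonal part of $H$, with the entries having $\sigma_{ij}^2A_{ij}>g$ erased. The number of erased entries is $\prec1+Ng^{1-\theta}$, so $o(N)$ rows are affected. Given the $A_{ij}$, the matrix $T$ is Gaussian, and by Lemma A1 the variances in each row sum to $\prec g$. Hence $\|T\|\prec\sqrt g$ by the norm bound quoted in App. A. Weyl's inequality and interlacing give (c).

By (a), $\operatorname{Tr}|G|\prec N$. Summing over the unaffected rows,
$$\sum_j|\langle h_j,Gh_j\rangle|\le\|T\|^2\operatorname{Tr}|G|\prec gN .$$
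By (8), all but $o(N)$ sites with $|\epsilon_j-E|\ge1/4$ have $G_{jj}=(\epsilon_j-z)^{-1}+o(1)$. Applying this to $H^{(i)}$, w.o.p. at least $cN$ sites satisfy $\sigma_{ij}^2|\operatorname{Re}G^{(i)}_{jj}|\ge cN^{-\gamma/\theta}$. Since $S^\theta=g$, Lemma A1(ii) with $t=S\ell^{-1/\theta}$ gives (d). ∎

The next bound shows that the level shifts cut off the profile at the scale $S$.

**Proposition 2.** *For $|E|\le2$ and $\max(\Gamma,1/N)\le\eta\le1$,*
$$\mathbb E\,b_i\prec g\,f(x_i+S)^\mu\,\eta^{1-\theta}\le\Gamma^{\mu-1}\eta^{1-\theta}.\tag{11}$$

*Proof.* Put $w_i=[x_i(x_i+S)]^{-1/2}$. Then (10) gives $\mathbb P_Z(|G_{ii}|\ge t)\prec w_i/t$. For shallow profiles this uses Proposition 1(d), and for steep ones it uses $x_i\ge\Gamma=S$.

By (9), $\operatorname{Im}G_{ii}\prec\min(|G_{ii}|,\,y|G_{ii}|^2)$ with $y=\eta+Y_i$. Integrate the tail bound, splitting at $t=1/y$. Both parts converge because $\frac12<\theta<1$, and
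$$\mathbb E_Z(\operatorname{Im}G_{ii})^\theta\prec w_i\,y^{1-\theta}.$$
Lemma A1(i) and Jensen's inequality then give
$$\mathbb E(\operatorname{Im}G_{ii})^\theta\prec w_i\big[\eta^{1-\theta}+(\mathbb Eb_i)^\chi\big].\tag{12}$$

We claim that, with $X=x_i+S$,
$$\sum_j\sigma_{ij}^\mu w_j\prec g f(X)^\mu.\tag{13}$$
Sites with $|\epsilon_j-\epsilon_i|\ge X/2$ contribute at most this amount, since $\sum_jw_j\prec N$. For the other sites use $f(\omega)\le f(X)(X/\omega)^{\bar a}$, with $\bar a=a_c$ in the shallow case, and compare the sum with an integral.

- If $x_i\ge2S$, or if the profile is steep, these sites have $w_j\le C/X$. The singularity at $\epsilon_i$ is integrable because $\bar a\mu<1$.
- Otherwise $X\asymp S$ and $w_j\le(Sx_j)^{-1/2}$. The two singularities have total exponent $(1-\theta)+\frac12<1$, so they are integrable even when they coincide.

In both cases the contribution is $\prec gf(X)^\mu$, which proves (13).

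Suppose that $\mathbb Eb_i\prec L\eta^\theta$, with $L\ge1$, for all sites and all minors with boundedly many deletions. Apply (12) to $H^{(i)}$ and use (13):
$$\mathbb Eb_i\prec L^\chi\,gf(x_i+S)^\mu\eta^{1-\theta}\le L^\chi\,\Gamma^{\mu-1}\eta^{1-\theta}\le L^\chi\eta^\theta .$$
The hypothesis holds with $L=N^2$. As $\chi<1$, finitely many iterations bring $L$ below any given positive power of $N$. ∎

Define the weight of an eigenvector on distant bare levels by
$$W_n(s)=\sum_{i:\,|\epsilon_i-\lambda_n|\ge s}\psi_n(i)^2 .$$

**Proposition 3.** *Let $D>0$ and $S\le s\le1$. If $\eta=\Gamma$, $|E|\le2$ and $x_i\ge s/2$, then*
$$\mathbb E\min(1,\bar Y_i/s)\prec p(s).\tag{14}$$
*For every interval $B\subset[-1,1]$ with $|B|\ge\Gamma$,*
$$\mathbb E\sum_{\lambda_n\in B}W_n(s)\prec N|B|\,p(s).\tag{15}$$

*Proof.* As operators, $|G(E+i\Gamma)|\le C+C\sum_t\operatorname{Im}G(E+it)$, where $t=2^k\Gamma\le1$ and $k\ge0$. By Lemma A1(i) and (11), the left side of (14) is
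$$\prec gs^{-\theta}\Big[1+\max_t t^{1-\theta}f(\max(s,t))^\mu\Big]\prec p(s).$$

For $s\le4S$, (15) follows from Proposition 1(a). Otherwise cover $B$ by intervals $I=[E-\Gamma,E+\Gamma]$. Only sites with $|\epsilon_i-E|\ge s/2\ge2\Gamma$ contribute. Combining $\nu_i(I)\le2\Gamma|G_{ii}|$ with the imaginary part of (8) gives
$$\nu_i(I)\le C\,\Gamma\,|G_{ii}|\min(1,|\Sigma_i|/s).$$
The quantity $\bar Y_i$ does not depend on the Gaussians of row $i$. So (9), (10) and (14) give $\mathbb E\nu_i(I)\prec\Gamma p(s)/x_i$. Sum over $i$ and $I$. ∎

## V. The support set of the eigenstates

**Proposition 4.** *Let $\kappa>0$. A typical eigenvector has weight $1-o(1)$ on at most $N^{D+2\kappa}$ sites if $D\ge0$, and on one site if $D<0$.*

*Proof.* We may take $\kappa$ small. Set $\eta=N^\kappa\Gamma$ if $D\ge0$, and $\eta=N^{-1-\kappa}$ if $D<0$. Integrating $\operatorname{Im}G_{ii}=(\eta+\operatorname{Im}\Sigma_i)|G_{ii}|^2$ over $E\in\mathbb R$ gives
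$$\sum_{n,m}\psi_n(i)^2\psi_m(i)^2\frac{(\lambda_n-\lambda_m)^2}{(\lambda_n-\lambda_m)^2+4\eta^2}=\frac1\pi\int\operatorname{Im}\Sigma_i\,|G_{ii}|^2\,dE.\tag{16}$$
After summing over $i$, the range $|E|>2$ contributes $o(N)$, by Proposition 1(c).

For $|E|\le2$ the integrand is at most $|G_{ii}|\min(1,\operatorname{Im}\Sigma_i/\eta)$. By (9), (10) and Lemma A1(i), its mean is $\prec x_i^{-1}\eta^{-\theta}\mathbb Eb_i$, up to a negligible error. If $D\ge0$, (11) gives $\eta^{-\theta}\mathbb Eb_i\prec N^{-\kappa(\mu-1)}$. If $D<0$, we use $\operatorname{Im}G(E+i\eta)\le N^\kappa\operatorname{Im}G(E+i/N)$ and get $\eta^{-\theta}\mathbb Eb_i\prec N^{\kappa\mu+D(\mu-1)}$. In both cases the sum of (16) over $i$ has mean $o(N)$.

Let $\Pi$ be the spectral projection of $H$ on $[\lambda_n-\eta,\lambda_n+\eta]$. We have shown that typically
$$\sum_i\psi_n(i)^2(1-\Pi_{ii})=o(1).$$
So $\psi_n$ has weight $1-o(1)$ on $\{i:\Pi_{ii}>\frac12\}$, which has fewer than $2\operatorname{Tr}\Pi$ elements. By Proposition 1, typically $\operatorname{Tr}\Pi\le N^{D+3\kappa/2}$ in the first case, and $\operatorname{Tr}\Pi=1$ in the second. ∎

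**Proposition 5.** *Let $D>0$ and let $\kappa>0$ be small. There is $c>0$ with the following property. For every interval $B\subset[-1,1]$ with $|B|\ge\Gamma$, the bounds*
$$W_n(N^\kappa S)\le\tfrac12,\qquad\psi_n(i)^2\le\frac{N^\kappa}{N\,\Gamma_{|\epsilon_i-\lambda_n|+S}}\quad\text{for all }i\tag{17}$$
*hold for all $\lambda_n\in B$, apart from an expected number at most $N^{1-c}|B|$.*

*Proof.* It suffices to prove the second bound with $N^{C\kappa}$ in place of $N^\kappa$.

Call $\lambda_n$ *central* if $W_n(N^\kappa S)\le\frac12$. By (15) and $p(s)\le(S/s)^\theta$, the expected number of non-central eigenvalues in $B$ is $\prec N^{1-\kappa\theta}|B|$.

For each scale $\eta=2^{-k}\Gamma\ge N^{2\kappa-1}$, $k\ge0$, cut the real line into cells of length $\eta$. Discard the central eigenvalues lying in cells that contain fewer than $N^{1-\kappa}\eta$ central eigenvalues. Over all scales this discards $\prec N^{1-\kappa}|B|$ eigenvalues of $B$.

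Let $\lambda_n\in B$ be a remaining central eigenvalue, and let $E$ be the nearest point of $N^{-2}\mathbb Z$. Put $J=\{j:|\epsilon_j-E|\le3N^\kappa S\}$. At each scale, the central eigenvalues in the cell of $\lambda_n$ give
$$\sum_{j\in J}\operatorname{Im}G_{jj}(E+i\eta)\ge N^{1-\kappa}/6.\tag{18}$$

Define $K$ by $(K\Gamma)^{1-\chi}=N^{7\kappa}$. Suppose that $\operatorname{Im}G_{jj}\le2K$ on $J$ at the scale $\eta$. This is trivially true at $\eta=\Gamma$. With the convention $G_{ii}^{(i)}=0$, we have for every $i$
$$\sum_j|G_{jj}-G_{jj}^{(i)}|=\sum_j\frac{|G_{ij}|^2}{|G_{ii}|}\le\frac1\eta .$$
Together with (18), this gives $\sum_{j\in J}\min(\operatorname{Im}G_{jj}^{(i)},K)\ge N^{1-\kappa}/20$.

Now apply Lemma A3 to $\operatorname{Im}G^{(i)}$, conditionally on $H^{(i)}$. There are polynomially many triples $(i,E,\eta)$, so w.o.p. its conclusion holds for all those satisfying its hypothesis. Put $s_i=|\epsilon_i-E|+S$. For $j\in J$ we have $\sigma_{ij}\ge\frac14N^{-\gamma/\mu-\kappa}f(s_i)$. Using (5), we obtain
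$$\operatorname{Im}\Sigma_i\ge N^{-4\kappa}(K\Gamma)^{-\chi}\,\Gamma_{s_i}\qquad\text{for all }i.\tag{19}$$

For $i\in J$ we have $\Gamma_{s_i}\ge N^{-3\kappa}\Gamma$, so $\operatorname{Im}G_{ii}\le1/\operatorname{Im}\Sigma_i\le K$. Halving $\eta$ at most doubles $\operatorname{Im}G_{ii}$, so the induction continues. At the last scale, (19) and $\psi_n(i)^2\le2\eta/\operatorname{Im}\Sigma_i$ prove the claim. ∎

## VI. Narrow resonances and multifractality

It remains to show that the envelope (17) is attained by typical eigenvectors, and not only by a few exceptional ones.

**Proposition 6.** *Let $D>0$. Fix $s=N^{-u}$ with $S<s<1$ such that $n_s:=N\Gamma_s\,p(s)$ is a positive power of $N$. For every small $\kappa>0$, a typical eigenvector has more than $n_s$ components with $\psi_n(j)^2\ge N^{-3\kappa}/(N\Gamma_s)$.*

The proof is a double counting. Changing one matrix entry can add a resonance to an eigenvector, and there are many ways to do so. If the eigenvector had few resonances, there are few ways to undo the change. Such eigenvectors must therefore be rare.

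*Proof.* Put
$$L=N^{\kappa/100},\qquad d=N^\kappa\Gamma_s=o(s),\qquad\zeta=N^{-1-\kappa/2},\qquad y^2=\frac{\Gamma_s}{L^2Nd^2}.$$
Cut $[-\frac12,0]$ into windows $B$ of length between $s/2$ and $s$. Positive energies are treated symmetrically.

Fix a window $B$, with right endpoint $E_B$. Call a site $j$ *far* if $\operatorname{dist}(\epsilon_j,B)\ge s$. Write $\|\cdot\|_{\rm far}$ for the $\ell^2$ norm on far sites, and $X(\psi,y)$ for the number of far sites with $|\psi(j)|\ge y$. Call an eigenvector with eigenvalue in $B$ *bad* if $X(\psi,y)\le n_s$. It suffices to show that the expected number of bad eigenvectors, summed over windows, is $o(N)$.

*Step 1: pairs.* Put $r=1/10$ for a shallow profile and $r=s$ for a steep one. Let $\mathcal U$ be the set of pairs $U=(i,k)$ with
$$\epsilon_i-E_B\in[2s,3s],\qquad\epsilon_k-E_B\in[4r,5r].$$
Both sites are far. By (1) and (3),
$$|\mathcal U|\asymp N^2sr,\qquad\sigma_{ik}^\mu(sr)^{-\theta}\asymp\frac{p(s)}{Nr}.\tag{20}$$

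Delete the two sites of $U$, and let $(\lambda'_m,\varphi_m)$ be the eigenpairs of the minor $H^U$. Set $\mathbf v_m=(\langle h_i,\varphi_m\rangle,\langle h_k,\varphi_m\rangle)$. Single out an eigenpair $(\lambda,\varphi)$ with $\lambda\in B$, write $\mathbf v$ for its vector, and put $\Delta_m=|\lambda'_m-\lambda|$. Call it *regular* if the following hold.

- (R1) $\Delta_m\ge1/(LN)$ for every other eigenvalue.
- (R2) $\sum_{\Delta_m\le\Gamma}\|\varphi_m\|_{\rm far}^2/(\Delta_m+1/N)\le LNp(s)$.
- (R3) $\sum_{\Delta_m\le\Gamma}|\mathbf v_m|^2/(\Delta_m+1/N)\le L\Gamma_s$.
- (R4) $\sum_{\Delta_m>\Gamma}|\mathbf v_m|^2/\Delta_m\le s/20$ and $\sum_{\Delta_m>\Gamma}|\mathbf v_m|^2/\Delta_m^2\le L$.
- (R5) $\langle h_i,\varphi\rangle^2\ge\Gamma_s/(LN)$.

These conditions do not involve $t=H_{ik}$. Appendix B shows that, for any deterministic choice of one pair per window, the expected total number of irregular eigenpairs is $o(N)$.

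*Step 2: reinserting the pair.* Let $(\lambda,\varphi)$ be regular, and let $\sum'$ omit this eigenpair. Define
$$F(E,t)=\begin{pmatrix}\epsilon_i-E&t\\t&\epsilon_k-E\end{pmatrix}-\widetilde\Sigma(E),\qquad\widetilde\Sigma(E)={\sum_m}'\frac{\mathbf v_m\mathbf v_m^T}{\lambda'_m-E}.$$
From (R1), (R3), (R4) and $N\Gamma_s\ge1$,
$$|\mathbf v|^2\le\frac{L\Gamma_s}N,\qquad\|\widetilde\Sigma(\lambda)\|\le\frac s{10},\qquad{\sum_m}'\frac{|\mathbf v_m|^2}{\Delta_m^2}\le3L^3N\Gamma_s.\tag{21}$$

Call $t$ *admissible* if $\|F(\lambda,t)^{-1}\|\le1/d$. For $|E-\lambda|\le\zeta$, (21) gives $\|F(E,t)-F(\lambda,t)\|\le d/2$. So for admissible $t$ we have $\|F(E,t)^{-1}\|\le2/d$, and the continuous map
$$E\mapsto\lambda-\mathbf v^TF(E,t)^{-1}\mathbf v$$
sends $[\lambda-\zeta,\lambda+\zeta]$ into itself. Let $E$ be a fixed point, and regard $\mathbf u=-F(E,t)^{-1}\mathbf v$ as a vector supported on $U$. Direct substitution shows that
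$$\Psi=\varphi+\mathbf u-{\sum_m}'\frac{\mathbf v_m\cdot\mathbf u}{\lambda'_m-E}\,\varphi_m$$
satisfies $H\Psi=E\Psi$.

We have $|\mathbf u|^2\le4L^3y^2$, and (21) gives $1\le\|\Psi\|\le2$. Write $\hat\Psi=\Psi/\|\Psi\|$. For the terms with $\Delta_m\le\Gamma$, use the triangle inequality and then Cauchy-Schwarz with (R1)–(R3). For the other terms, use orthogonality and (R4). This gives
$$\|\Psi-\varphi\|_{\rm far}\le|\mathbf u|\big(1+4L^2\sqrt{n_s}+2\sqrt L\big).$$
Hence $\Psi$ and $\varphi$ differ by $y$ or more on at most $CL^7n_s$ far sites.

Call $\varphi$ *poor* if $X(\varphi,3y)\le L^8n_s$. For every admissible $t$, we conclude that
$$X(\hat\Psi,y)\le n_s\ \Longrightarrow\ \varphi\text{ is poor}\ \Longrightarrow\ X(\hat\Psi,4y)\le2L^8n_s.\tag{22}$$

*Step 3: creating a resonance.* The diagonal entries of $F(\lambda,t)$ satisfy $F_{11}\in[1.9s,4.1s]$ and $F_{22}\in[3.9r,6.1r]$, and $|F_{12}-t|\le s/10$. In particular, every $|t|<\sqrt{sr}$ is admissible.

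The lower eigenvalue of $F(\lambda,t)$ equals $e\in[d,2d]$ when
$$F_{12}=\pm\sqrt{(F_{11}-e)(F_{22}-e)}.$$
For each sign this describes an interval of admissible $t$, of length $\asymp d\sqrt{r/s}$, on which $\sqrt{sr}\le|t|\le6\sqrt{sr}$. The corresponding eigenvector is proportional to $(1,-(F_{11}-e)/F_{12})$, whose second component has modulus at most $1.1$.

Choose the sign so that the two terms in the scalar product of this vector with $\mathbf v$ do not cancel, and call these values of $t$ *resonant*. For them, (R5) gives
$$2|\mathbf u|\ge|F(\lambda,t)^{-1}\mathbf v|\ge\frac{|\langle h_i,\varphi\rangle|}{4d}\ge\frac{\sqrt L\,y}4 .$$
So $|\hat\Psi|\ge4y$ at one of the two sites of $U$.

The density of $\xi$ at $x$ is at least $c(1+|x|)^{-1-\mu}$ (App. A). By (20), conditionally on all other entries,
$$\mathbb P(t\text{ is resonant})\ge c\,\frac{p(s)}{Nr}\,\frac ds\asymp\frac{N^\kappa n_s}{|\mathcal U|}.\tag{23}$$

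*Step 4: double counting.* Let $\mathcal N_U$ be the number of regular poor eigenpairs of $H^U$ in $B$. Count the couples $(U,\psi)$, with $U\in\mathcal U$ and $\psi$ a normalized eigenvector of $H$, such that:

- the eigenvalue of $\psi$ is within $\zeta$ of $B$;
- $X(\psi,4y)\le2L^8n_s$;
- $|\psi|\ge4y$ at a site of $U$;
- $|H_{ik}|\ge\sqrt{sr}$.

By (R1), distinct regular eigenpairs of $H^U$ produce distinct eigenvectors of $H$. So by (22) and (23), the mean number of couples is at least
$$c\,N^\kappa n_s\min_U\mathbb E\mathcal N_U .$$

On the other hand, there are $\prec Ns$ choices of $\psi$, and at most $2L^8n_s$ choices of the site. By (20) and Chernoff's bound, each site belongs to $\prec1$ pairs of $\mathcal U$ with $|H_{ik}|\ge\sqrt{sr}$. The number of couples is thus $\prec NsL^8n_s$. Hence some deterministic $U$ satisfies
$$\mathbb E\mathcal N_U\prec L^8N^{-\kappa}\,Ns.\tag{24}$$

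Fix this $U$. The event $|H_{ik}|\ge\sqrt{sr}$ has probability $O(1/(Ns))$, so it contributes $\prec1$ to the expected number of bad eigenvectors. Outside it, the actual value of $t$ is admissible for every regular eigenpair. Their images under Step 2 are distinct, and all but two have eigenvalues in $B$. By interlacing, $H$ has at most two more eigenvalues in $B$ than $H^U$.

By (22), the number of bad eigenvectors is then at most $\mathcal N_U+4$ plus the number of irregular eigenpairs. Summing over the $O(1/s)$ windows, (24) and App. B give an expected total of $o(N)$. ∎

**Proof of the Theorem.** Proposition 4 bounds the Shannon entropy of a typical eigenvector by $(\max(D,0)+o(1))\log N$. Rényi entropies decrease with $q$, so part (a) follows.

Let $D>0$ and $1<q<\infty$. The function $N\Gamma_sp(s)$ is strictly decreasing and equals $N^D$ at $s=S$. The allowed range in (6) is therefore an interval $[S,s_1]$ with $s_1>S$. For $s=N^{-u}$ in its interior, Proposition 6 shows that typically
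$$I_q\ge N^{-3q\kappa}\,p(s)(N\Gamma_s)^{1-q}.$$
Continuity in $u$ gives the lower bound on $I_q$ in (6).

For the upper bound, (15) and Markov's inequality show that typically $W_n(s)\le N^\kappa p(s)$ for all $s=2^kS\le1$. By (17), the shell $s\le|\epsilon_i-\lambda_n|<2s$ contributes to $I_q$ at most
$$N^{C\kappa}\,p(s)\min\big\{(N\Gamma_s)^{-1},\,p(s)\big\}^{q-1}.$$
The region $|\epsilon_i-\lambda_n|<S$ obeys the same bound with $s=S$. Apart from the factor $N^{C\kappa}$, for $s\le s_1$ this is the expression in (6). For $s>s_1$ it is at most $p(s_1)^q=p(s_1)(N\Gamma_{s_1})^{1-q}$. This proves (6).

Since $p(s)\le(S/s)^\theta$ and $\Gamma_s\ge\Gamma(S/s)^2$, the maximum is attained at $s=S$ when $q\le1+\theta/2$. So $D_q=D$ for these $q$, which together with the entropy bound gives $D_1=D$. Finally, $\|\psi\|_\infty^{2q}\le I_q\le\|\psi\|_\infty^{2(q-1)}$ gives $D_\infty=\lim D_q$. ∎

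## VII. Conclusions

For shallow and steep profiles, the extreme value argument of [1] gives the correct support dimension after one change: the profile must be evaluated at the level shift $S$ rather than at the level width. For power laws the unmodified argument is correct in two cases. At $a=0$ the shifts do not change the couplings, and for $a\ge a_c$ the shift and the width coincide. The heavy tail of the same shifts produces multifractality for every $0<a<1/\mu$.

We have not treated $q<1$, tail indices $\mu\le1$, profiles whose slope crosses $a_c$, or entry laws that are not Gaussian scale mixtures.

## Appendix A: Sums and quadratic forms of heavy-tailed variables

We use three standard results. In the first two, $Q=\langle Z,MZ\rangle$, where $Z$ is a standard Gaussian vector and $M$ is real symmetric, with eigenvalues $\tau_k$ and Hilbert-Schmidt norm $v$.

- *Hanson-Wright* [18]: $\mathbb P(|Q-\operatorname{Tr}M|>\ell v)\le2e^{-c\ell}$.
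- *Esseen* [19]: $\mathbb P(|Q-x|\le\delta)\le C\delta\int_0^{1/\delta}|\mathbb Ee^{itQ}|\,dt$. Since $|\mathbb Ee^{itQ}|=\prod_k(1+4t^2\tau_k^2)^{-1/4}\le(1+4t^2v^2)^{-1/4}$, this probability is at most $C\sqrt{\delta/v}$.
- *Gaussian matrix norm* [20]: let $T$ be symmetric $N\times N$, with independent centred Gaussian entries whose variances sum to at most $V$ in each row. Then $\mathbb P(\|T\|\ge t)\le2Ne^{-t^2/2V}$.

For a large constant $C_0$ and all $t\ge1$, we have $\mathbb P(t<A\le C_0t)\ge ct^{-\theta}$. Taking $t=1+x^2$ shows that the density of $\xi$ at $x$ is at least $c(1+|x|)^{-1-\mu}$.

Below, $\xi_j=\sqrt{A_j}Z_j$ are at most $N$ independent copies of $\xi$.

**Lemma A1.** *For deterministic $c_j\ge0$, put $Y=\sum c_jA_j$, $b=\sum c_j^\theta$ and $\Lambda(t)=\sum\min\{1,(c_j/t)^\theta\}$.*

*(i) $\mathbb E\min(1,Y/t)\le Cbt^{-\theta}$ and $\mathbb EY^{1-\theta}\le Cb^\chi$.*

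*(ii) $\mathbb P(\max_jc_jA_j<t)\le e^{-c\Lambda(t)}$.*

*(iii) W.o.p., $\sum\min(1,c_jA_j/t)\le C(\Lambda(t)+\ell)$ and $Y\le C\ell\max_jc_jA_j$.*

*Proof.* Both $\mathbb P(c_jA_j\ge t)$ and $\mathbb E\min(1,c_jA_j/t)$ are comparable to $\min\{1,(c_j/t)^\theta\}$. This gives (ii) and the first part of (i). With Chernoff's bound it also gives the first part of (iii). The second part of (i) follows by integrating the tail of $Y$, since $1-\theta<\theta$.

The last claim is trivial if at most $\ell$ weights are nonzero. Otherwise choose $t$ with $\Lambda(t)=\ell$. W.o.p. the maximum is at least $t$, and then $Y\le(\max_jc_jA_j)\sum_j\min(1,c_jA_j/t)$. ∎

**Lemma A2.** *Let $R$ be a deterministic real symmetric matrix, $Q=\sum R_{jk}\xi_j\xi_k$, and $m=\max_jA_j|R_{jj}|$. W.o.p. in $A$, uniformly in $R$, for all $x\ne0$ and $\delta>0$,*
$$\mathbb P_Z(|Q-x|\le\delta)\le\frac{\ell^C\delta}{\sqrt{|x|(|x|+m)}}+e^{-c\ell}.$$

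*Proof.* Put $M_{jk}=\sqrt{A_jA_k}R_{jk}$ and $m_*=\max|M_{jk}|$. Lemma A1(iii) gives $\sum_j|M_{jj}|\le C\ell m$ w.o.p.

For a bipartition $(J,J')$ of the indices, apply Lemma A1(iii) first to the sum over $J$, conditionally on the variables in $J'$, and then to each inner sum. W.o.p.,
$$\sum_{j\in J}A_j\sum_{k\in J'}A_kR_{jk}^2\le C\ell^2m_*^2 .$$
The $O(\log N)$ bipartitions given by binary digits separate all pairs of indices. So $\|M\|_{\rm HS}\le\ell^Cm_*$, and by Hanson-Wright $|Q|\le\ell^{C_1}m_*$ outside $Z$-probability $e^{-c\ell}$.

Suppose that $|x|>2\ell^{C_1}m_*$. The claim is then trivial for $\delta\ge|x|/2$, and otherwise follows from this tail bound. We may therefore assume $|x|+m\le3\ell^{C_1}m_*$. Below, logarithms are absorbed using $\alpha\log(2+1/\alpha)\le C(\ell\alpha+e^{-\ell/2})$.

*Case $m_*>2m$.* The principal $2\times2$ block containing the largest entry has both singular values at least $m_*/2$. So $M$ has two singular values at least this large, and $|\mathbb E_Ze^{itQ}|\le(1+t^2m_*^2)^{-1/2}$. Esseen's inequality gives the bound $C(\delta/m_*)\log(2+m_*/\delta)$, which suffices.

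*Case $m_*\le2m$.* Choose $k$ with $|M_{kk}|=m$ and complete the square:
$$Q=M_{kk}(Z_k+Z')^2+Q',$$
where $Z'$ and $Q'$ do not involve $Z_k$. As a form in the $\xi_j$, the matrix of $Q'$ is the Schur complement of $R_{kk}$, which is deterministic for each $k$.

Let $v'$ be the Hilbert-Schmidt norm of $Q'$ as a form in $Z$. By Lemma A1(iii) and a union bound over $k$, its trace has modulus at most $C\ell v'$ w.o.p. So $|Q'|\le\ell^{C_2}v'$ outside $Z$-probability $e^{-c\ell}$. It follows that for all $t>0$,
$$\mathbb P_Z(|Q'-x|\le t)\le\ell^C\sqrt{t/|x|}+e^{-c\ell}.\tag{25}$$
Indeed, this is Esseen's bound if $|x|\le2\ell^{C_2}v'$. Otherwise it is trivial for $t\ge|x|/2$, and follows from the tail bound for smaller $t$.

Integrating over $Z_k$ alone bounds the probability of $|Q-x|\le\delta$ by $\min\{1,C\delta/\sqrt{m|Q'-x|}\}$. By (25), the mean of this quantity is at most
$$\int_0^1\min\Big\{1,\frac{\ell^C\delta}{\alpha\sqrt{m|x|}}\Big\}\,d\alpha+e^{-c\ell}.$$
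Since $m\ge\ell^{-C}(|x|+m)$, the claim follows. ∎

**Lemma A3.** *Let $P$ be a deterministic real symmetric matrix with $0\le P\le1/\eta$. Let $h_j=\sigma_j\xi_j$, with $\sigma_j\ge\sigma$ on a set $J$. Suppose that for some $K>0$,*
$$\sum_{j\in J}\min(P_{jj},K)\ge V\ge4\ell^2/\eta .$$
*Then w.o.p. $\langle h,Ph\rangle\ge t:=\sigma^2K^{-\chi}(V/4\ell)^{1/\theta}$.*

*Proof.* Each summand is at most $1/\eta$. So $J$ contains $\ell$ disjoint groups, in each of which the sum is at least $V/2\ell$. We examine the groups in turn, selecting at most one index from each.

Let $\mathcal F$ be the span of the vectors $P^{1/2}e_j$ already selected, and put $d_j=\operatorname{dist}(P^{1/2}e_j,\mathcal F)$. The squared projections of all the $P^{1/2}e_j$ on $\mathcal F$ sum to at most $\ell/\eta\le V/4\ell$. In the current group, therefore,
$$\sum d_j^{2\theta}\ge K^{\theta-1}\sum\min(d_j^2,K)\ge K^{\theta-1}V/4\ell .$$
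By Lemma A1(ii), with conditional probability at least $c$, some $j$ in the group has $\sigma^2A_jd_j^2\ge t$. In that case we select it. W.o.p. we select $k\ge c'\ell$ indices.

Condition on $A$ and on the unselected Gaussians. The projection of $P^{1/2}h$ on the final space $\mathcal F$ is a $k$-dimensional Gaussian vector whose covariance has determinant at least $t^k$. Its density is at most $(2\pi t)^{-k/2}$. So it lies in the ball of radius $\sqrt t$ with probability at most $(2/\pi)^{k/2}$. ∎

## Appendix B: Most eigenpairs of the minor are regular

Fix a window $B$ and a pair $U=(i,k)\in\mathcal U$. We bound the expected number of eigenvalues of $H^U$ in $B$ that violate each condition.

**(R1).** The bound $e_B(1/(LN))$ of Proposition 1(b) does not depend on $U$. Its sum over the windows is $\prec N/L$.

**(R2)–(R4).** By Proposition 1(a), each interval of length $1/N$ contains $\prec1$ eigenvalues. We show that a violation at $\lambda$ forces a certain function of $E$ to be large throughout $|E-\lambda|\le1/N$. The number of violations is then $\prec N$ times the measure of the set of $E$, within $1/N$ of $B$, where that function is large.

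A violation of (R2) makes
$$\sum_{m:\ \operatorname{dist}(\lambda'_m,B)\le\Gamma}\frac{W_m(s/2)}{|\lambda'_m-E|+1/N}$$
exceed $cLNp(s)$, where $W_m$ refers to $H^U$. By (15), the mean integral of this function near $B$ is $\prec Ns\,p(s)$. So the exceptional set has mean measure $\prec s/L$.

For (R3) and (R4), note that $\langle h_i,(H^U-z)^{-1}h_i\rangle$ is the self-energy of $i$ in the minor $H^{(k)}$, and likewise with $i$ and $k$ exchanged. Below, $\Sigma$ and $b$ refer to either of these two self-energies.

A violation of (R3), or of the second bound in (R4), forces
$$\operatorname{Im}\Sigma(E+i\eta)\ge cL\Gamma_s/\log N$$
for one of the two self-energies and some dyadic $\eta\in[1/N,\Gamma]$. The Poisson formula and Jensen's inequality give
$$\frac1{2\pi\Gamma}\int_{|E'-E|\le\Gamma}b(E'+i\eta)\,dE'\le b\big(E+i(\Gamma+\eta)\big).$$
For $E$ within $\Gamma$ of $B$, the mean of the right side is $\prec\Gamma_s^\theta$, by (11) and (5). By (9) and Lemma A1(i), the exceptional set has mean measure $\prec sL^{-\theta}$.

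A violation of the first bound in (R4) forces $\langle h,|H^U-E-i\Gamma|^{-1}h\rangle\ge cs$ for $h=h_i$ or $h=h_k$. By (9) and (14), the exceptional set has mean measure $\prec s\,p(s)$.

**(R5).** Apply Proposition 5 to $H^U$ with the exponent $\kappa'=\kappa/10^4$, and let $\varphi$ satisfy (17). Put $J=\{j:|\epsilon_j-\lambda|<N^{\kappa'}S\}$. This set carries weight at least $\frac12$, and on it
$$\varphi(j)^2\le N^{4\kappa'}/(N\Gamma),\qquad\sigma_{ij}^\mu\asymp N^{-\gamma}f(s)^\mu .$$
With $c_j=\sigma_{ij}^2\varphi(j)^2$, identity (5) gives
$$\sum_{j\in J}c_j^\theta\ge cN^{-2\kappa'}(\Gamma_s/N)^\theta,\qquad\max_{j\in J}c_j^\theta\le CN^{4\kappa'-D}(\Gamma_s/N)^\theta .$$
Take $t=\Gamma_s/(N\sqrt L)$. For small $\kappa$ all these $c_j$ are at most $t$, and $\Lambda(t)\ge\ell$. By Lemma A1(ii), w.o.p. the conditionally Gaussian variable $\langle h_i,\varphi\rangle$ has variance at least $t$. So, given $H^U$, condition (R5) fails with probability $O(L^{-1/4})$.

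Each of (R2)–(R5) thus fails for an expected number at most $N^{1-c}s$ of eigenvalues per window, for some $c>0$. Together with (R1), the total over all windows is $o(N)$. ∎
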